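\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf The Set of Non-convergent Errors of a Geometric Attitude Estimator and its Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An almost globally convergent attitude estimator fails on an exceptional set of initial errors. The geometry of this set is determined here for second-order estimators based on Wahba's cost, with noise-free measurements and a constant weighted direction matrix having distinct eigenvalues. For the continuous-time variational estimator with any positive scalar damping, three stable manifolds of dimensions three, four and five are shown to form one closed embedded hypersurface, diffeomorphic to $\mathbb{RP}^2\times\mathbb R^3$. It is of class $C^r$ for all $r$ below an explicit exponent $r_*>2$ and, for almost all parameters, for no $r>r_*$. For the multi-rate recursion of Bhatt, Sukumar and Sanyal with fixed gains, bounded angular velocity and a small enough step, the exceptional set is a $C^1$ hypersurface. If the dissipation gain is instead proportional to the small step, this remains true for slow motions but fails for fast steady rotation about one principal axis of the cost.
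\end{abstract}

\section{Introduction}

Spacecraft, aerial vehicles and robots often have to start an attitude estimator with no useful knowledge of their orientation. Geometric estimators built on Wahba's cost \cite{wahba} suit this task because they converge from almost every initial error. The remaining initial errors will be called the \emph{exceptional set}. This set has no volume, but errors that start close to it converge slowly, so its position and shape govern the longest transients.

For first-order complementary filters \cite{mahony} without a bias state, the error equation can be solved explicitly \cite{berkane}. The exceptional set consists of the half turns, which form a projective plane in $SO(3)$. Much less is known for second-order schemes, such as the variational estimator of Izadi and Sanyal \cite{izadi} and the multi-rate estimator of Bhatt, Sukumar and Sanyal \cite{bhatt}. These have three undesired equilibria, with stable manifolds of dimensions three, four and five. Lee, Leok and McClamroch \cite{lee} computed the corresponding manifolds numerically for an attitude controller, and their method was applied to another controller in \cite{ramp}. General theory expresses the boundary of a domain of attraction as a union of stable manifolds \cite{chiang}, but such a union need not be a manifold.

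The stability proof in \cite{bhatt}, repeated in \cite{bhatt2}, asserts that the three stable manifolds are closed embedded submanifolds and that their union is one as well. The argument given there does not address how pieces of different dimensions meet. This work therefore asks whether the exceptional set is really a manifold, and how smooth it is. Measurements are taken to be noise-free throughout, and the weighted direction matrix is constant with distinct eigenvalues.

For the continuous-time estimator with scalar damping, the set turns out to be a $C^2$ hypersurface however weak the damping is. Its smoothness is finite for almost all parameters, and the exponent is found exactly. For the recursion of \cite{bhatt} with a small step, the set is a $C^1$ hypersurface in two regimes, while in a third it is not a $C^1$ submanifold. To the best of our knowledge, no such description has been proved before for a second-order attitude estimator.

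Several ingredients are classical. Wahba's cost is quadratic in the quaternion \cite{davenport}, which turns the error equation into Neumann's system with damping. Uhlenbeck's integrals of the undamped system are described in \cite{moser}, and Devaney \cite{devaney} studied its homoclinic orbits. One of these integrals is shown here to be monotone under damping. It is combined with a polar blow-up and the graph transform \cite{fenichel,hps}.

Section~\ref{s2} derives the error dynamics and collects three lemmas. The continuous-time estimator is treated in Section~\ref{s3} and the multi-rate recursion in Section~\ref{s4}. Section~\ref{s5} deals with settling times and examples, and Section~\ref{s6} concludes.

\section{Error dynamics from vector measurements}\label{s2}

Let $R\in SO(3)$ be the attitude, $\Omega$ the body angular velocity and $\hat R$ the estimate. Known inertial directions form the columns of $E$ and are measured as $U=R^TE$. For a weight matrix $W$, put $L=EWU^T$ and $K=EWE^T$. As in the proof in \cite{bhatt}, $K$ is constant and positive definite with distinct eigenvalues. Choose the inertial frame so that
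\[
K=\mathrm{diag}(d_1,d_2,d_3),\qquad d_1>d_2>d_3>0 .
\]
Write $v^\times$ for the cross-product matrix of $v$, and $\mathrm{vex}$ for the inverse operation. In terms of the error $Q=R\hat R^T$, Wahba's cost is $\mathcal U(Q)=\mathrm{tr}((I-Q)K)$. Define
\begin{align*}
S_L(\hat R)&=\mathrm{vex}(L^T\hat R-\hat R^TL),\\
S(Q)&=\mathrm{vex}(KQ^T-QK)=R\,S_L(\hat R).
\end{align*}
Along $\dot Q=w^\times Q$ we have $\dot{\mathcal U}=-w^TS(Q)$. The critical points of $\mathcal U$ are $I$ and the half turns $Q^1,Q^2,Q^3$ about the coordinate axes.

\subsection{The continuous-time estimator}

With a potential $k_p\,\mathcal U$ and scalar damping, the estimator of \cite{izadi} is
\begin{equation}\label{est}
\begin{aligned}
\dot{\hat R}&=\hat R\hat\Omega^\times,\qquad \hat\Omega=\Omega-\omega,\\
m\dot\omega&=-m\hat\Omega\times\omega-m\gamma\omega+k_pS_L(\hat R),
\end{aligned}
\end{equation}
where $m,k_p,\gamma>0$. For every motion of the body, $Q$ and $w=R\omega$ satisfy
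\begin{equation}\label{err}
\dot Q=w^\times Q,\qquad \dot w=-\gamma w+\tfrac{k_p}{m}S(Q).
\end{equation}
The flow $\varphi_t$ is analytic and defined for all real $t$. The exceptional set $\Sigma$ consists of the states that do not converge to $(I,0)$. Put
\begin{gather*}
a_j=\tfrac{k_p}{m}(\mathrm{tr}K-d_j),\qquad 0<a_1<a_2<a_3,\\
H=\mathrm{diag}(a_1,a_2,a_3),\qquad A=\mathrm{diag}(0,H).
\end{gather*}

\begin{lemma}\label{l1}
A unit quaternion $x=(x_0,\dots,x_3)$ representing $Q$ satisfies
\begin{equation}\label{neu}
\ddot x+\gamma\dot x+Ax=(x^TAx-|\dot x|^2)\,x .
\end{equation}
\end{lemma}

\begin{proof}
With $\circ$ the quaternion product, $\dot x=\frac12w\circ x$ and $\ddot x=\frac12\dot w\circ x-|\dot x|^2x$. Rodrigues' formula gives $\frac{k_p}{m}\mathcal U=2x^TAx$. Comparing its derivative with $\dot{\mathcal U}=-w^TS$ shows that $\frac{k_p}{2m}S\circ x$ is the part of $-Ax$ tangent to the sphere.
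\end{proof}

The symbols $\varphi_t$ and $\Sigma$ are also used on the double cover $TS^3\cong S^3\times\mathbb R^3$. The equilibria there are the coordinate vectors $\pm e_0,\dots,\pm e_3$ with zero velocity. The eigenvalues at $\pm e_j$ solve $s^2+\gamma s=a_j-a_i$ for $i\ne j$, where $a_0=0$, so all equilibria are hyperbolic. The energy $|\dot x|^2+x^TAx$ has derivative $-2\gamma|\dot x|^2$, and hence every solution converges exponentially to an equilibrium. Thus $\Sigma$ is closed and is the union of the stable manifolds of $\pm e_1,\pm e_2,\pm e_3$.

\subsection{A second Lyapunov function}

The following function is an Uhlenbeck integral when $\gamma=0$:
\[
F=x_0^2-\mu^TH^{-1}\mu,\qquad \mu_j=x_0\dot x_j-x_j\dot x_0,\quad j=1,2,3.
\]

\begin{lemma}\label{l2}
Along \eqref{neu}, $\dot F=2\gamma\mu^TH^{-1}\mu$. A state lies in $\Sigma$ if and only if $F\le0$ along its forward orbit. If $\omega(0)=0$ and the initial error angle is below $\pi$, then the error converges to $(I,0)$ and its angle never exceeds the initial value.
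\end{lemma}

\begin{proof}
From \eqref{neu} and $|x|=1$,
\[
\dot\mu_j=-\gamma\mu_j-a_jx_0x_j,\qquad \textstyle\sum_j\mu_jx_j=-\dot x_0 .
\]
These give the formula for $\dot F$. The second claim follows because $F=1$ at $\pm e_0$ and $F=0$ at all other equilibria. If $\omega(0)=0$, then $x_0(t)^2\ge F(t)\ge x_0(0)^2$, and the error angle is $2\arccos|x_0|$.
\end{proof}

\subsection{A graph transform lemma}

The next lemma is a version of a standard construction \cite{fenichel,hps}. A proof is included because it is needed for sequences of maps. For $r=k+\alpha$ with $k$ an integer and $0<\alpha<1$, $C^r$ denotes the H\"older class $C^{k,\alpha}$.

\begin{lemma}\label{l3}
Let $B$ be a compact Riemannian manifold, possibly with boundary and corners. Let $\mathcal D=B\times[-\delta,\delta]$ have coordinates $(y,v)$, and let $r=k+\alpha>1$. Let $f_0,f_1,\ldots:\mathcal D\to B\times\mathbb R$ be bounded in $C^{k+1}$. Suppose that there are $\Lambda>0$ and $\kappa\in(0,1)$ such that each $f_j=(Y,V)$ satisfies
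\begin{equation}\label{block}
Y(\mathcal D)\subset\mathrm{int}\,B,\qquad \pm V(y,\pm\delta)>\delta,
\end{equation}
and, at every point of $\mathcal D$,
\begin{multline}\label{rate}
\max\{1,\|\partial_yY\|+\Lambda\|\partial_vY\|+\Lambda^{-1}\|\partial_yV\|\}^r\\
\le\kappa\,(\partial_vV-\Lambda\|\partial_vY\|).
\end{multline}
Then the points of $\mathcal D$ whose images under $f_0$, $f_1\circ f_0,\dots$ all lie in $\mathcal D$ form the graph of a $C^r$ function $B\to(-\delta,\delta)$.
\end{lemma}

\begin{proof}
Let $g\in C^{k+1}(B)$ satisfy $|g|\le\delta$ and $\|Dg\|\le\Lambda$. The function $v\mapsto V-g(Y)$ changes sign and has derivative at least $1/\kappa$. It therefore has a unique zero $\tilde g(y)$, and
\begin{equation}\label{vert}
|v-\tilde g(y)|\le\kappa\,|V-g(Y)|.
\end{equation}
Implicit differentiation gives
\[
D\tilde g=\frac{Dg\,\partial_yY-\partial_yV}{b},\qquad b=\partial_vV-Dg\,\partial_vY,
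\]
so $\|D\tilde g\|\le\Lambda$ by \eqref{rate}.

Let $g_J$ be obtained from the zero function by applying this transform for $f_{J-1},\dots,f_0$ in turn. By \eqref{vert}, $g_J$ converges uniformly. Points on its graph stay in $\mathcal D$ for $J$ steps, and any point that stays for $J$ steps is within $\delta\kappa^J$ of that graph. The set in question is thus the graph of $\lim g_J$.

Put $\Psi(y)=Y(y,\tilde g(y))$. For $2\le i\le k$,
\[
D^i\tilde g=b^{-1}(D^ig\circ\Psi)[D\Psi,\dots,D\Psi]+\cdots,
\]
where the omitted terms involve only derivatives of $f_j$ and lower derivatives of $g,\tilde g$. By \eqref{rate}, $b^{-1}\|D\Psi\|^i\le\kappa$. Induction on $i$ bounds $g_J$ in $C^k$, uniformly in $J$.

The dependence of $D^k\tilde g$ on $D^kg\circ\Psi$ has Lipschitz constant at most
\[
\frac{(\|\partial_yY\|+\Lambda\|\partial_vY\|)^k}{\partial_vV-\Lambda\|\partial_vY\|},
\]
also when $k=1$. Composition with $\Psi$ contributes a further factor $(\|\partial_yY\|+\Lambda\|\partial_vY\|)^\alpha$ to a local H\"older quotient. These bounds are uniformly continuous. Hence the seminorm over sufficiently close pairs of points satisfies $[D^k\tilde g]_\alpha\le\kappa'[D^kg]_\alpha+C$ with $\kappa'<1$. So $g_J$ is bounded in $C^r$, and its limit is $C^r$.
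\end{proof}

We also use the following uniformity principle \cite{fenichel}. Suppose that $\psi_t(z)$ is continuous on a compact forward invariant set, that $\psi_{t+s}\le\psi_t+\psi_s\circ\varphi_t$, and that $\psi_t(z)\to-\infty$ for each $z$. Then the divergence is uniform. To see this, cover the set by finitely many open sets on each of which some $\psi_t<-1$, and concatenate these times along an orbit.

\section{Exceptional set of the continuous-time estimator}\label{s3}

For $j=1,2,3$ define
\begin{gather*}
\nu_j=\sqrt{a_j+\gamma^2/4},\qquad \sigma_j=\nu_j-\gamma/2,\\
\chi_j=\sqrt{\nu_j^2-a_1}-\gamma/2 .
\end{gather*}
Then $0\le\chi_j<\sigma_j$, and $\chi_j/\nu_j$ increases with $j$.

\begin{theorem}\label{t1}
Consider \eqref{est} with noise-free measurements, constant $K$ as above, and any $m,k_p,\gamma>0$. Let
\begin{equation}\label{rstar}
r_*=\frac{2\nu_3}{\chi_3}=\frac{2\sqrt{\gamma^2+4a_3}}{\sqrt{\gamma^2+4(a_3-a_1)}-\gamma}>2 .
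\end{equation}

(a) The set $\Sigma\subset SO(3)\times\mathbb R^3$ is a closed embedded hypersurface, of class $C^r$ for every $r<r_*$. It is diffeomorphic to $\mathbb{RP}^2\times\mathbb R^3$.

(b) For Lebesgue almost every $(\gamma,a_1,a_3)$, and every admissible $a_2$, it is not of class $C^r$ for any $r>r_*$.
\end{theorem}

\begin{proof}
\emph{Step 1: blow-up of the half turns.}
The set $N=\{x_0=\dot x_0=0\}\cong TS^2$ is invariant, has codimension two, and contains the undesired equilibria. Near $N$ write
\[
x=(\sin\vartheta,\ \xi\cos\vartheta),\qquad u=\dot\xi,\qquad z=(\xi,u)\in N .
\]
With $\lambda(z)=\xi^TH\xi-|u|^2$ and $\nabla_t$ the covariant derivative on $S^2$, equation \eqref{neu} becomes
\begin{align*}
\ddot\vartheta+\gamma\dot\vartheta&=\lambda\sin\vartheta\cos\vartheta,\\
\nabla_tu+\gamma u&=-H\xi+(\xi^TH\xi)\xi+2\dot\vartheta\tan\vartheta\;u .
\end{align*}
Set $(\vartheta,\dot\vartheta)=\rho(\cos\theta,\sin\theta)$, allowing either sign of $\rho$. With $\tilde\lambda=\lambda\sin(2\vartheta)/(2\vartheta)$,
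\begin{align*}
\dot\rho&=\rho\,[(1+\tilde\lambda)\sin\theta\cos\theta-\gamma\sin^2\theta],\\
\dot\theta&=\tilde\lambda\cos^2\theta-\gamma\sin\theta\cos\theta-\sin^2\theta .
\end{align*}
The system in $(z,\rho,\theta)$ is smooth across $\rho=0$. Since $\mu=u\sin\vartheta\cos\vartheta-\dot\vartheta\xi$, so is $\hat F=F/\rho^2$.

On $\rho=0$, the point $z$ follows the flow in $N$, and $\theta$ is the direction of $(\eta,\dot\eta)$ for a solution of
\begin{equation}\label{lin}
\ddot\eta+\gamma\dot\eta=\lambda(z(t))\,\eta .
\end{equation}
There $\hat F$ has the sign of
\[
F_0=\eta^2-(\eta u-\dot\eta\xi)^TH^{-1}(\eta u-\dot\eta\xi),
\]
which is nondecreasing by the computation in Lemma~\ref{l2}.

\emph{Step 2: the decaying direction.}
Each orbit in $N$ tends to some $\pm e_j$, and then $\lambda\to a_j$ exponentially. Equation \eqref{lin} is thus an integrable perturbation of a constant equation with distinct real exponents. By Levinson's theorem \cite{cl}, it has solutions asymptotic, together with their derivatives, to $e^{\sigma_jt}$ and $e^{-(\sigma_j+\gamma)t}$.

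Along the decaying solution $F_0\to0$, so $F_0\le0$ at all times. Along any solution not proportional to it,
\[
F_0/\eta^2\to1-\sigma_j^2/a_j=\gamma\sigma_j/a_j>0 .
\]
The decaying line is therefore characterized by the closed condition that $\hat F\le0$ for all $t\ge0$. Hence it depends continuously on $z$. As $N$ is simply connected, it has a continuous angle $\theta_s:N\to\mathbb R$.

Lemma~\ref{l2} now gives, uniformly for $z$ in compact sets,
\begin{equation}\label{close}
\theta-\theta_s(z)\to0\pmod\pi\quad\text{on }\Sigma\setminus N\text{ as }\rho\to0 .
\end{equation}
Indeed, any limit of such points has $\hat F\le0$ along its forward orbit.

\emph{Step 3: $\Sigma$ is a $C^r$ hypersurface.}
Fix a non-integer $r\in(1,r_*)$. For $c>a_3/\gamma$, the flow in $N$ points strictly into $N_c=\{|u|\le c\}$.

Along $\rho=0$, $\theta=\theta_s(z)$, let $M_t$ be the derivative of $(z(t),\rho(t))$ with respect to $(z,\rho)$, and let $b_t=\partial\theta(t)/\partial\theta$. Both are multiplicative along orbits, because $\partial_\theta(z(t),\rho(t))=0$ on $\rho=0$. If the orbit tends to $\pm e_j$, then:
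\begin{itemize}
\item $b_t$ has exponential rate $2\nu_j$;
\item $\partial\rho(t)/\partial\rho$ has rate $-\sigma_j-\gamma$;
\item $\|M_t\|$ has rate at most $\chi_j$.
\end{itemize}
Since $r\chi_j<2\nu_j$ for all $j$, the uniformity principle gives $T$ such that, on $N_c$,
\begin{equation}\label{gap}
b_T>2\max\{1,\|M_T\|\}^r,\qquad \partial\rho(T)/\partial\rho<\tfrac12 .
\end{equation}

Take $\delta$ so small that \eqref{gap} persists for $\rho=0$, $|\theta-\theta_s|\le2\delta$, and that the time-$T$ images of these points satisfy $|\theta-\theta_s|<1$. Choose a smooth $\tilde\theta$ within $\delta/10$ of $\theta_s$, and put
\[
y=(z,\rho)\in B=N_c\times[-\epsilon,\epsilon],\qquad v=\theta-\tilde\theta(z).
\]
For small $\epsilon$, the time-$T$ map $(Y,V)$ satisfies \eqref{block} by \eqref{gap}. Moreover $\partial_yV$ is bounded and $\partial_vY=O(\epsilon)$. Choosing first $\Lambda$ large and then $\epsilon$ small gives \eqref{rate}. By Lemma~\ref{l3}, the points that stay in $\mathcal D$ form a $C^r$ graph $\theta=g(z,\rho)$, with $g(z,0)=\theta_s(z)$.

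The map $(z,\rho)\mapsto(z,\rho\cos g,\rho\sin g)$ is an injective $C^r$ immersion of $B$. Its image $\Gamma$ lies in $\Sigma$.

Conversely, by \eqref{close} we may assume that every point of $\Sigma\setminus N$ with $(z,\rho)\in B$ has $\theta$ within $\delta/2$ of $\theta_s$ modulo $\pi$. For one choice of the sign of $\rho$, such a point lies in $\mathcal D$. Its image is again such a point and has $|\theta-\theta_s|<\pi/2$, so the image lies in $\mathcal D$. By induction the point stays in $\mathcal D$, and it belongs to $\Gamma$.

Thus $\Sigma=\Gamma$ in a neighborhood of the interior of $N_c$. Every point of $\Sigma$ is carried into this neighborhood by some diffeomorphism $\varphi_t$, which preserves $\Sigma$. So $\Sigma$ is an embedded $C^r$ hypersurface.

\emph{Step 4: the topology of $\Sigma$.}
On $\Gamma$ define
\[
\bar\rho=\mathrm{sign}(\rho)\Big(\int_0^T\rho(t)^2dt\Big)^{1/2}.
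\]
This is $\rho$ times a positive $C^r$ function, so $(z,\bar\rho)$ are coordinates near $N_c$. The derivative of $\bar\rho^2$ along the flow is $\rho(T)^2-\rho(0)^2$, which is negative for small $\rho\ne0$.

The flow therefore crosses the boundary of a thin set $\{z\in N_c,\ |\bar\rho|\le\epsilon'\}$ strictly inward, also after its corners are rounded. Every orbit in $\Sigma$ enters this set. The rest of $\Sigma$ is a collar swept out by the backward flow, and so $\Sigma\cong TS^2\times\mathbb R$ on the double cover.

The decaying line is the same at $z$ and $-z$. Hence $\theta_s(-z)-\theta_s(z)$ is constant, and being odd it is zero. So $x\mapsto-x$ acts by $(z,\bar\rho)\mapsto(-z,-\bar\rho)$, and the construction respects this action. The map $(\xi,u,\bar\rho)\mapsto(\pm\xi,\ \xi\times u+\bar\rho\,\xi)$ identifies the quotient with $\mathbb{RP}^2\times\mathbb R^3$. This proves (a).

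\emph{Step 5: a consequence of extra smoothness.}
Write $\nu=\nu_3$, $\chi=\chi_3$ and $\Delta=a_3-a_1$. For almost all parameters, $\gamma,\chi,\nu$ are rationally independent. Assume this, so that $r_*$ is irrational.

Restrict the blown-up system to the invariant set on which $\xi=(\sin\phi,0,\cos\phi)$. On $\rho=0$,
\begin{equation}\label{pend}
\ddot\phi+\gamma\dot\phi=\Delta\sin\phi\cos\phi .
\end{equation}
Let $\phi(t)$ be the solution that leaves $\phi=0$ in the positive direction. Its energy decreases, so it converges exponentially to $\pi/2$. It connects $e_3$ to $e_1$.

At $z=e_3$, $\rho=0$, $\theta=\theta_s$, the restricted system has eigenvalues
\[
\chi,\qquad -\chi-\gamma,\qquad -\nu-\gamma/2,\qquad 2\nu .
\]
Their integer relations are the multiples of $(-1,-1,2,1)$. A resonance, which expresses one eigenvalue as a sum of two or more eigenvalues, would be a nonzero relation with at most one negative entry. There is none. By Sternberg's theorem \cite{sternberg}, a smooth vector field is $C^\infty$ linearizable at a hyperbolic equilibrium without resonances.

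Let $(y,s,v)\in\mathbb R\times\mathbb R^2\times\mathbb R$ be linearizing coordinates, in the order of the eigenvalues above. The tangent space of the graph $\theta=g$ is invariant and transverse to the eigenvector $\partial_\theta$. So the graph is locally $v=G(y,s)$. For small $0<y<y_0$, invariance gives
\[
G(y,s)=(y/y_0)^{r_*}G(y_0,s(t)),\qquad t=\chi^{-1}\log(y_0/y).
\]
Since $s(t)\to0$, the ratio $G(y,s)/y^{r_*}$ tends as $y\downarrow0$ to the constant $c_0=G(y_0,0)/y_0^{r_*}$.

Suppose that $\Sigma$ is $C^r$ with $r>r_*$. The stable eigenspace contains $\partial_\rho$, so we can choose $(0,s,0)$ with $\rho\ne0$. The blow-up is a local diffeomorphism there, and $G(\cdot,s)$ is $C^r$. As $r_*$ is not an integer, Taylor's formula forces $c_0=0$. Then $G(y,0)=0$ for $y\ge0$.

By continuity of $\theta_s$, the lift $\rho=0$, $\theta=\theta_s$ of the solution of \eqref{pend} tends to the equilibrium as $t\to-\infty$. It lies in the graph and in $\{s=0\}$. With the sign of $y$ chosen suitably, it is therefore the positive $y$-axis. Consequently, along this solution,
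\begin{equation}\label{smooth}
\theta_s\text{ is a }C^\infty\text{ function of }e^{\chi t}\text{ up to }e^{\chi t}=0 .
\end{equation}

\emph{Step 6: \eqref{smooth} fails for almost all parameters.}
Along that solution, $f=e^{\gamma t/2}\eta$ turns \eqref{lin} into
\begin{equation}\label{schr}
\ddot f=(\nu_1^2+P(t))f,\qquad P=\Delta\cos^2\phi-\dot\phi^2 .
\end{equation}
The function $P$ depends only on $\gamma$ and $\Delta$. It decays exponentially as $t\to+\infty$. Near $t=-\infty$ it is a convergent power series in $e^{\chi t}$ with constant term $\Delta$, because the unstable curve of \eqref{pend} is analytic. Note that $\nu^2=\nu_1^2+\Delta$.

Let $f_0\sim e^{-\nu_1t}$, $t\to+\infty$, be the decaying solution. Since $2\nu/\chi$ is not an integer, the method of Frobenius gives solutions $f_1$ and $f_2$ that equal $e^{-\nu t}$ and $e^{\nu t}$, respectively, times power series in $e^{\chi t}$ with constant term $1$. Write $f_0=c_1f_1+c_2f_2$. We have $\dot f_0/f_0=\tan\theta_s+\gamma/2\to-\nu$ as $t\to-\infty$, so $c_1\ne0$. If $c_2\ne0$, then
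\[
\dot f_0/f_0-\dot f_1/f_1\sim2\nu\,(c_2/c_1)\,(e^{\chi t})^{r_*},
\]
which contradicts \eqref{smooth}. So \eqref{smooth} requires the Wronskian $\mathcal W$ of $f_0$ and $f_1$ to vanish.

Fix $\gamma$ and $\Delta$, and let $\nu_1$ range over the half strip $\mathrm{Re}\,\nu_1>-\epsilon_0$, $|\mathrm{Im}\,\nu_1|<\epsilon_0$, with $\epsilon_0$ small. The Volterra equation for $f_0$ and the exponential decay of $P$ show that $f_0$ is holomorphic in $\nu_1$. So is $f_1$, outside the discrete set where $2\nu/\chi$ is an integer.

Take $\nu_1=\mathrm i\tau$ outside that set, with $\tau\ne0$ real and small. Then \eqref{schr}, $\nu$ and $f_1$ are real. But $f_0$ and $\bar f_0$ have Wronskian $2\mathrm i\tau\ne0$, so $f_0$ is not a multiple of a real solution. Hence $\mathcal W(\mathrm i\tau)\ne0$.

For each $(\gamma,\Delta)$, the function $\mathcal W$ thus has only countably many positive zeros. Fubini's theorem proves (b).
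\end{proof}

The exponent $r_*$ approaches $2$ as $\gamma^2/a_3$ and $a_1/a_3$ tend to zero. So $C^2$ is the best regularity valid for all gains and weights. The orbit \eqref{pend} also shows that the stable manifold of $(Q^1,0)$ is not closed by itself, since it accumulates on $(Q^3,0)$.

\section{Exceptional set of the discrete-time multi-rate estimator}\label{s4}

In \cite{bhatt} the attitude obeys $R_{i+1}=R_i\exp(\frac h2(\Omega_i+\Omega_{i+1})^\times)$. Directions are measured every $n$ steps and propagated by the same rule in between. Without noise this gives $L_i=KR_i$ for every $n$. The estimator is
\begin{equation}\label{rec}
\begin{aligned}
\omega_{i+1}&=\beta\omega_i+\tfrac{k_ph}{m+l}S_{L_i}(\hat R_i),\qquad \hat\Omega_i=\Omega_i-\omega_i,\\
\hat R_{i+1}&=\hat R_i\exp\big(\tfrac h2(\hat\Omega_i+\hat\Omega_{i+1})^\times\big),
\end{aligned}
\end{equation}
with $\beta=(m-l)/(m+l)$, $l>0$ and $l\ne m$. Put $w_i=R_i\omega_i$ and $\bar\Omega_i=\frac12R_i(\Omega_i+\Omega_{i+1})$. The exact error recursion is
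\begin{equation}\label{derr}
\begin{aligned}
\hat w_i&=\beta w_i+\tfrac{k_ph}{m+l}S(Q_i),\qquad w_{i+1}=e^{h\bar\Omega_i^\times}\hat w_i,\\
Q_{i+1}&=e^{h\bar\Omega_i^\times}\,e^{h(\frac12(w_i+\hat w_i)-\bar\Omega_i)^\times}Q_i .
\end{aligned}
\end{equation}
Unlike \eqref{err}, it depends on the motion of the body. For a given motion, let $\Sigma^h$ be the set of initial errors that do not converge to $(I,0)$.

\begin{theorem}\label{t2}
Consider \eqref{rec} with noise-free measurements, constant $K$ as above, any $n$, and fixed $m,k_p>0$.

(a) Fix $l>0$ with $l\ne m$, and any bound $\Omega_{\max}$. There is $h_0>0$ such that $\Sigma^h$ is a closed embedded $C^1$ hypersurface for all $h<h_0$ and all motions with $|\Omega_i|\le\Omega_{\max}$.

(b) Fix $\gamma>0$ and let $l=\gamma mh/2$. There are $h_0,\Omega_{\max}>0$ for which the same conclusion holds.

(c) Let $l=\gamma mh/2$, and let the body rotate steadily about the first inertial axis at a fixed rate $\varpi>a_1/(2\chi_2)$. For all small $h$, the set $\Sigma^h$ is not a $C^1$ submanifold of any fixed dimension.
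\end{theorem}

\begin{proof}
For small $h$, each step of \eqref{derr} is a diffeomorphism. Indeed, $w_{i+1}$ determines $\hat w_i$, and eliminating $w_i$ leaves a fixed point equation for $Q_i$. As $\exp$ is $1$-Lipschitz for the angle metric, this equation is a smooth contraction when $k_ph^2\mathrm{Lip}(S)<2|m-l|$. For (a) and (b) we work on $S^3\times\mathbb R^3$.

\emph{Limit dynamics in (b).}
Fix $T$ and group the steps into blocks of length $\lfloor T/h\rfloor$. On compact sets, one step differs from an Euler step for \eqref{err} by $O(h^2+h\Omega_{\max})$ in $C^1$. The block maps $f_j$ therefore converge to $\varphi_T$ in $C^1$ as $h,\Omega_{\max}\to0$, uniformly in $j$ and in the motion.

By Theorem~\ref{t1}, $\Sigma$ is $C^2$. Its tangent space at $\pm e_j$ is the sum of $TN$ and the decaying line. So the normal eigenvalue there is $\sigma_j$, and the tangential eigenvalues have real parts at most $\chi_j<\sigma_j$. Let $b^\perp_T>0$ denote the multiplier induced by $D\varphi_T$ on the normal bundle of $\Sigma$. The uniformity principle gives
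\begin{equation}\label{dom}
b^\perp_T>2\max\{1,\|D\varphi_T|_{T\Sigma}\|\}
\end{equation}
on any compact part of $\Sigma$, for all large $T$.

\emph{Limit dynamics in (a).}
Put $\varepsilon=k_ph^2/(2l)$ and $p=2lw/(k_ph)$, and use blocks of length $\lfloor T/\varepsilon\rfloor$. With errors measured in $C^1$ on compact sets, \eqref{derr} reads
\begin{align*}
\hat p_i&=\beta p_i+(1-\beta)S(Q_i),\qquad p_{i+1}=\hat p_i+O(h),\\
Q_{i+1}&=\exp\big(\tfrac\varepsilon2(p_i+\hat p_i)^\times\big)Q_i+O(\varepsilon h).
\end{align*}
Count $i$ from the start of a block. The derivatives with respect to the state at that start satisfy
\begin{align*}
\|DQ_{i+1}\|&\le\|DQ_i\|+C\varepsilon(\|DQ_i\|+\|Dp_i\|),\\
\|Dp_{i+1}\|&\le|\beta|\,\|Dp_i\|+C\|DQ_i\|,
\end{align*}
so they stay bounded over the block. It follows that $p_i-S(Q_i)=O(|\beta|^i+h)$ in $C^1$. Thus $Q_i$ follows Euler's method for $\dot Q=S(Q)^\times Q$, with additional errors whose sum is $O(h)$. The block maps converge in $C^1$ to
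\[
(x,p)\mapsto\big(x(T),S(x(T))\big),\qquad x(T)=\frac{e^{-TA_0}x}{|e^{-TA_0}x|},
\]
where $A_0=mA/k_p$.

In case (a), let $\varphi_T$ denote this map and $\Sigma=\{x_0=0\}$ its exceptional set. Its normal multiplier is $|e^{-TA_0}x|^{-1}\ge e^{(d_2+d_3)T}$. Its tangential derivative is at most $Ce^{-(d_2+d_3)T}$ times the normal multiplier. So \eqref{dom} holds again.

\emph{Persistence in (a) and (b).}
Let $\mathcal C=\{|p|\le c\}$ or $\{|w|\le c\}$, respectively. For large $c$, independent of small $h$, this set absorbs every compact set under both the recursion and the limit dynamics. Choose a compact domain $B\subset\Sigma$ whose interior contains $\Sigma\cap\mathcal C$. Take $T$ so large that $\varphi_T(B)\subset\mathrm{int}\,B$, that \eqref{dom} holds on $B$, and that $\|D\varphi_T\|<\frac12$ at the sinks $\pm e_0$.

Introduce $C^2$ tubular coordinates $(y,v)$ near $B$ in which $\Sigma=\{v=0\}$. Then $\partial_yV=0$ on $v=0$. Choose $r>1$ close to $1$, then $\Lambda$ small, then $\delta$ small. By \eqref{dom}, $\varphi_T$ satisfies \eqref{block} and \eqref{rate} on $\mathcal D=B\times[-\delta,\delta]$. These conditions are $C^1$-open, so the block maps satisfy them too. For fixed $h$ these maps belong to a compact smooth family and are bounded in $C^2$. By Lemma~\ref{l3}, the states that remain in $\mathcal D$ from block $j$ onward form a $C^1$ graph $\Gamma_j$.

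The compact set $\varphi_T(\mathcal D\cup\mathcal C)\setminus\mathrm{int}\,\mathcal D$ misses $\Sigma$. A fixed number of iterates of $\varphi_T$ carries a neighborhood of it into small balls about the sinks. The block maps do the same, and they fix the sinks and contract these balls. Hence an orbit that is in $\mathcal D\cup\mathcal C$ either lies in $\mathrm{int}\,\mathcal D$ after the next block or converges to a sink.

It follows that the exceptional states in $\mathcal D$ at block $j$ are exactly those of $\Gamma_j$, and that every exceptional orbit enters $\mathrm{int}\,\mathcal D$. Near each of its points, $\Sigma^h$ is therefore the preimage of some $\Gamma_j$ under a diffeomorphism. It is closed because entering one of the balls is an open condition.

\emph{Proof of (c).}
Now $\bar\Omega_i=\bar\Omega=(\varpi,0,0)^T$, and \eqref{derr} is autonomous. Its eigenvalues at $(Q^j,0)$ are $1+hs+o(h)$, where $s$ runs over the exponents of
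\[
\ddot\zeta+\gamma\dot\zeta-\bar\Omega\times\dot\zeta+H_j\zeta=0 .
\]
Here $H_j=\frac{k_p}{m}(\mathrm{tr}(Q^jK)I-Q^jK)$, so that
\begin{align*}
H_1&=\mathrm{diag}(-a_1,\ a_3-a_1,\ a_2-a_1),\\
H_2&=\mathrm{diag}(a_3-a_2,\ -a_2,\ a_1-a_2).
\end{align*}
If $s=\mathrm i\tau$ were an exponent, the Hermitian product with its eigenvector $\zeta$ would have imaginary part $\gamma\tau|\zeta|^2=0$. The case $\tau=0$ is excluded because $H_j$ is invertible. So the number of unstable exponents does not depend on $\varpi$. It is one at $Q^1$ and two at $Q^2$.

The two unstable exponents at $Q^2$ are roots of
\[
(s^2+\gamma s-a_2)(s^2+\gamma s-a_2+a_1)+\varpi^2s^2 .
\]
For real $s>0$, the product is at least $-a_1^2/4$, and it is negative only if $s>\chi_2$. Since $\varpi\chi_2>a_1/2$, there is no positive root. For small $h$, the fixed point $(Q^2,0)$ therefore has four stable eigenvalues and a non-real unstable pair.

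Suppose that $\Sigma^h$ is a $C^1$ submanifold. It is a closed proper subset containing the five-dimensional stable manifold of $(Q^1,0)$, so its dimension is five. Its tangent space at $(Q^2,0)$ is then an invariant hyperplane containing the stable subspace. This forces a real unstable eigenvalue, a contradiction.
\end{proof}

In the regimes (a) and (b), the theorem also yields almost global convergence of \eqref{rec} without the truncation of the exponential used in \cite{bhatt,bhatt2}. Part (c) shows that the submanifold assertion in those papers cannot hold for all gains and motions.

\section{Settling time and numerical examples}\label{s5}

For the continuous-time estimator, let $t_s$ be the time after which the error stays in a fixed small neighborhood of $(I,0)$.

\begin{corollary}
Under the assumptions of Theorem~\ref{t1}, let the initial error have a bounded, compactly supported density that is bounded away from zero near $(Q^1,0)$. Then
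\[
\lim_{t\to\infty}t^{-1}\log\mathbb P(t_s>t)=-\sigma_1 .
\]
\end{corollary}

\begin{proof}
Let $0<\sigma<\sigma_1$. Use $\mathcal C$ and $\mathcal D$ from the proof of Theorem~\ref{t2}(b), with $\mathcal C$ containing the support. The normal rates are $\sigma_j\ge\sigma_1$. So for large $T$ and small $\delta$, $\varphi_T$ multiplies $|v|$ by at least $e^{\sigma T}$ on $\mathcal D$. An orbit settles within a bounded time of its first positive iterate outside $\mathcal D$. Hence $t_s>t$ forces the state at time $T$ into a slab $|v|\le Ce^{-\sigma t}$, which has probability $O(e^{-\sigma t})$.

Now let $\sigma>\sigma_1$. Near $(Q^1,0)$ the directions tangent to $\Sigma$ are stable, and $|\dot v|\le\sigma|v|$. So the states in a smaller neighborhood with $|v|\le c\,e^{-\sigma t}$ remain near $(Q^1,0)$ until time $t$. Their probability is at least $c'e^{-\sigma t}$.
\end{proof}

The tail exponent depends on the weights only through $d_2+d_3$. It does not deteriorate when the eigenvalues of $K$ approach one another.

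The table evaluates the formulas for the gains $m=100$ and $k_p=150$ of \cite{bhatt}; no simulation is involved. The value $\gamma=80$ is $2l/(mh)$ for the choice $l=40$, $h=0.01$ made there.

\begin{center}
\begin{tabular}{cccc}
$(d_1,d_2,d_3)$ & $\gamma$ & $r_*$ & $\sigma_1$\\ \hline
$(3,2,1)$ & $80$ & $2139$ & $0.056$\\
$(3,2,1)$ & $1$ & $4.27$ & $1.68$\\
$(20,2,1)$ & $1$ & $2.37$ & $1.68$
\end{tabular}
\end{center}

Consider the last row with $\omega(0)=0$. The energy sublevel set below the lowest saddle certifies convergence about every axis only for initial angles below $2\arcsin\sqrt{a_1/a_3}\approx43^\circ$. Lemma~\ref{l2} certifies all angles below $180^\circ$. For the same row, Theorem~\ref{t2}(c) applies at rotation rates above $0.48$ rad/s.

\section{Conclusion}\label{s6}

With exact measurements, constant distinct weights and scalar damping, the variational attitude estimator fails on a single embedded hypersurface. A monotone Uhlenbeck integral locates this hypersurface for every damping, and \eqref{rstar} is its exact smoothness exponent for almost all parameters. The multi-rate recursion with a small step has a $C^1$ exceptional hypersurface for fixed gains and bounded motion. When its dissipation gain is proportional to the step, the hypersurface survives slow rotation, and fast steady rotation can destroy its differentiability. Non-scalar damping or inertia, the null set of parameters omitted in Theorem~\ref{t1}(b), and the exact rotation rate at which differentiability is first lost remain open.

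\end{document}
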